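# First- and second-order tolerances do not decouple at the optimal rate: sharp dimension-free bounds for deterministic gradient/eigenstep methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gratton, Royer and Vicente showed that gradient steps and steps along leftmost Hessian eigenvectors suffice to bring the gradient norm below $\varepsilon_{\rm C}$ and the negative curvature below $\varepsilon_{\rm E}$ in $\mathcal O(\max\{\varepsilon_{\rm C}^{-2},\varepsilon_{\rm E}^{-3}\})$ iterations. In this bound, the second-order requirement leaves the first-order term intact. We ask whether the optimal first-order term $\varepsilon_{\rm C}^{-7/4}$ can also be left intact, and we show that it cannot. Our setting is that of small tolerances, objectives with Lipschitz continuous gradient and Hessian, dimension-independent bounds, and deterministic methods that access gradients, exact leftmost eigenspaces at points of negative curvature, and restrictions of the objective to lines. However many eigenvector computations are allowed, the optimal number of gradient evaluations is of order $\varepsilon_{\rm C}^{-7/4}$ when $\varepsilon_{\rm E}\ge\sqrt{\varepsilon_{\rm C}}$, of order $\varepsilon_{\rm C}^{-3/2}\varepsilon_{\rm E}^{-1/2}$ when $\varepsilon_{\rm C}\le\varepsilon_{\rm E}\le\sqrt{\varepsilon_{\rm C}}$, and of order $\varepsilon_{\rm C}^{-2}$ when $\varepsilon_{\rm E}\le\varepsilon_{\rm C}$. A tight second-order tolerance thus removes acceleration altogether. It also follows that the smallest exponent $e$ in a bound $\mathcal O(\max\{\varepsilon_{\rm C}^{-e},\varepsilon_{\rm E}^{-3}\})$ on the total cost of such a method is $9/5$.

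**Mathematics Subject Classification** 65K05 · 68Q25 · 90C26 · 90C60

## 1 Introduction

### 1.1 Problem description and motivation

This paper concerns the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where the possibly nonconvex function $f$ and the initial point $x_0$ have the following properties.

**Assumption 1.1** The gradient and the Hessian of $f$ exist and are Lipschitz continuous on $\mathbb R^n$, with respective constants $L>0$ and $M>0$.

**Assumption 1.2** One has $f(x_0)-\inf f\le\Delta$.

Given two tolerances, the task is to produce a point $x$ such that

$$\|\nabla f(x)\|<\varepsilon_{\rm C}\quad\text{and}\quad[-\lambda_{\min}(\nabla^2f(x))]_+<\varepsilon_{\rm E}.\tag{1.2}$$

Cartis, Gould and Toint [7] bounded the number of trust-region iterations needed for this task by $\mathcal O(\max\{\varepsilon_{\rm C}^{-2}\varepsilon_{\rm E}^{-1},\varepsilon_{\rm E}^{-3}\})$, whereas $\mathcal O(\varepsilon_{\rm C}^{-2})$ iterations suffice for the first condition alone. Gratton, Royer and Vicente [9] drew attention to this deterioration. Their DESTRESS algorithm computes first- and second-order steps separately, and enjoys the *decoupled* bound

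$$\mathcal O\left(\max\{\varepsilon_{\rm C}^{-2},\varepsilon_{\rm E}^{-3}\}\right).\tag{1.3}$$

Curtis, Lubberts and Robinson [8] reached the same bound by a related choice of radius. The only directions needed for (1.3) are the gradient and an eigenvector for the most negative Hessian eigenvalue. They yield the Cauchy step and the eigenstep, respectively.

The exponent 2 is not the best that this information allows. Under Assumption 1.1, the first condition in (1.2) can be met with $\mathcal O(\varepsilon_{\rm C}^{-7/4})$ gradient evaluations, using momentum [11,12] or even gradient steps alone [10]. Zhou [16] recently proved that this order is optimal for deterministic methods using function values and gradients. The second condition alone can be met with $\mathcal O(\varepsilon_{\rm E}^{-3})$ eigensteps; see [2] for a lower bound of this order. One is therefore led to ask whether decoupling persists at the optimal rate:

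*Can gradients and eigensteps deliver (1.2) at a cost of $\mathcal O(\max\{\varepsilon_{\rm C}^{-7/4},\varepsilon_{\rm E}^{-3}\})$?*

Known results do not settle this question. Accelerated methods with second-order guarantees [1,4,14] attain the order $\varepsilon_{\rm C}^{-7/4}$, up to logarithms, for $\varepsilon_{\rm E}$ of order $\sqrt{\varepsilon_{\rm C}}$. This turns out to be the last value before the tolerances begin to interact. Separate budgets for gradients and Hessians are studied in [15], but for full Hessian matrices and the first-order criterion.

### 1.2 Contribution and structure of the paper

We answer the question in the negative, and we determine the exact cost. Our results apply to deterministic methods based on the oracles of Sect. 2.1, to budgets that do not depend on $n$, and to tolerances satisfying

$$\varepsilon_{\rm C}\le c_0\min\{L^2/M,(\Delta^2M)^{1/3}\},\qquad\varepsilon_{\rm E}\le c_0\min\{L,(\Delta M^2)^{1/3}\},\tag{1.4}$$

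where $c_0\in(0,1]$ is a sufficiently small absolute constant. Define

$$\mu=\max\left\{\sqrt{M\varepsilon_{\rm C}},\ \min\left\{\frac{M\varepsilon_{\rm C}}{\varepsilon_{\rm E}},L\right\}\right\},\qquad N_{\rm C}^*=\frac{\Delta\sqrt{L\mu}}{\varepsilon_{\rm C}^2},\qquad N_{\rm E}^*=\frac{\Delta M^2}{\varepsilon_{\rm E}^3}.\tag{1.5}$$

We prove that $\Omega(N_{\rm C}^*)$ gradient evaluations and $\Omega(N_{\rm E}^*)$ eigenvector computations are necessary, each regardless of the other budget. A single method attains both orders. The quantity $N_{\rm C}^*$ has three regimes:

| Second-order tolerance | $N_{\rm C}^*$ |
|---|---|
| $\varepsilon_{\rm E}\ge\sqrt{M\varepsilon_{\rm C}}$ | $\Delta L^{1/2}M^{1/4}\,\varepsilon_{\rm C}^{-7/4}$ |
| $M\varepsilon_{\rm C}/L\le\varepsilon_{\rm E}\le\sqrt{M\varepsilon_{\rm C}}$ | $\Delta L^{1/2}M^{1/2}\,\varepsilon_{\rm C}^{-3/2}\varepsilon_{\rm E}^{-1/2}$ |
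| $\varepsilon_{\rm E}\le M\varepsilon_{\rm C}/L$ | $\Delta L\,\varepsilon_{\rm C}^{-2}$ |

The first line extends the lower bound of [16] to methods that receive exact eigenvectors. The other two lines show that the first-order cost must deteriorate as the second-order tolerance is tightened.

Section 2 describes the oracles and our method, whose complexity is bounded in Sect. 3. The lower bounds, which are the main contribution, are established in Sect. 4. In Sect. 5, we characterize the attainable decoupled bounds and return to the standard trust-region method. A classical rotation argument is deferred to Appendix A.

### 1.3 Notation

As in [9], the subscripts C and E refer to first- and second-order quantities. We use the Euclidean norm and its induced operator norms, and we write $[t]_+=\max\{t,0\}$. In Sects. 2–4, the constants hidden by $\mathcal O(\cdot)$ and $\Omega(\cdot)$ are absolute.

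## 2 A method alternating eigensteps and momentum cycles

### 2.1 Oracles

A method knows $n,x_0,L,M,\Delta$ and the tolerances. It learns about $f$ through three kinds of calls, whose arguments are unrestricted.

- A *gradient call* at $x$ returns $\nabla f(x)$.
- A *curvature call* at $x$ returns $[-\lambda_{\min}(\nabla^2f(x))]_+$. If this number is positive, the call also returns the whole eigenspace associated with $\lambda_{\min}(\nabla^2f(x))$.
- A *line call* at $(x,d)$ returns the function $t\mapsto f(x+td)$.

Line calls provide function values, exact line searches, and the curvature needed for a Cauchy step. In particular, an iteration of DESTRESS with Taylor models, Cauchy steps and eigensteps [9, Sect. 4.1] requires a bounded number of calls.

**Definition 2.1** A pair of integers $(N_{\rm C},N_{\rm E})$ is *attainable* if there is an integer $N_0$ with the following property. In every dimension $n$, some deterministic method returns a point satisfying (1.2), for every $f$ satisfying Assumptions 1.1 and 1.2, using at most $N_{\rm C}$ gradient calls, $N_{\rm E}$ curvature calls and $N_0$ line calls.

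### 2.2 Algorithmic framework

Algorithm 2.1 alternates between negative curvature steps and an accelerated first-order phase, as in [4]. Its first-order phase is the undamped heavy-ball iteration with averaging of Marumo and Takeda [12]. The particular feature here is that the length of a momentum cycle depends on the *second-order* tolerance. We set

$$K=\left\lfloor\sqrt{L/\mu}\right\rfloor,\qquad\sigma=\frac{K\varepsilon_{\rm C}}{6L},\qquad\delta=\frac{\varepsilon_{\rm E}}M,\qquad\omega=\frac{\varepsilon_{\rm C}^2}\mu.$$

By (1.4) and (1.5), we have $\sqrt{M\varepsilon_{\rm C}}\le\mu\le L$. Hence $K\ge1$ and

$$MK^3\sigma\le L,\qquad\frac\omega{144}\le L\sigma^2\le\frac\omega{36},\qquad\omega\le\Delta.\tag{2.1}$$

> **Algorithm 2.1: Eigensteps and shortened momentum cycles**
>
> Set $x=x_0$.
>
> 1. **Second-order phase.** While $\lambda_{\min}(\nabla^2f(x))\le-\varepsilon_{\rm E}$, take an associated unit eigenvector $d$, and replace $x$ by a point of $\{x+\delta d,\,x-\delta d\}$ with least function value.
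> 2. **Stopping test.** If $\|\nabla f(x)\|<\varepsilon_{\rm C}$, return $x$.
> 3. **Momentum cycle.** Set $u_0=x$ and $v_0=0$. For $k=1,\dots,K$:
>    - set $v_k=v_{k-1}-\nabla f(u_{k-1})/L$ and $u_k=u_{k-1}+v_k$;
>    - if $\|v_k\|>\sigma$, set $x=u_{k-1}+v_k/2$, declare a *descent cycle*, and restart Step 3.
> 4. **Averaging.** Set $x=\frac1K\sum_{j=0}^{K-1}u_j$, declare an *averaging cycle*, and go to Step 1.

### 2.3 Basic results for the two kinds of steps

An eigenstep may spoil first-order stationarity. The next lemma shows that it can only do so in proportion to the decrease it produces.

**Lemma 2.1** *Let Assumption 1.1 hold. An eigenstep from $x$ to $x^+$ in Step 1 satisfies*

$$f(x)-f(x^+)\ge\max\left\{\frac{\varepsilon_{\rm E}^3}{3M^2},\ \frac{2\varepsilon_{\rm E}}{9M}\|\nabla f(x^+)-\nabla f(x)\|\right\}.$$

*Proof* Let $\lambda=-\lambda_{\min}(\nabla^2f(x))\ge M\delta$. Taylor's theorem, applied with the sign for which the linear term is nonpositive, gives
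$$f(x)-f(x^+)\ge\tfrac12\lambda\delta^2-\tfrac16M\delta^3\ge\tfrac13\lambda\delta^2.$$
Since $d$ is an eigenvector, we also have
$$\|\nabla f(x^+)-\nabla f(x)\|\le\lambda\delta+\tfrac12M\delta^2\le\tfrac32\lambda\delta.$$
Both bounds follow. □

Our treatment of a momentum cycle uses the trapezoidal estimate and the averaging argument of [12]. We also need to control the function value at the average.

**Lemma 2.2** *Let Assumption 1.1 and (1.4) hold, and consider a cycle leading from $u_0$ to $x^+$.*

(i) *For a descent cycle, $f(x^+)\le f(u_0)-\omega/576$.*

(ii) *For an averaging cycle, $\|\nabla f(x^+)\|\le\varepsilon_{\rm C}/4$ and $f(x^+)\le f(u_0)+\omega/18$.*

*Proof* The error bound for the trapezoidal rule yields

$$f(y)-f(x)\le\tfrac12(\nabla f(x)+\nabla f(y))^\top(y-x)+\tfrac M{12}\|y-x\|^3.\tag{2.2}$$

Write $g_j=\nabla f(u_j)=L(v_j-v_{j+1})$. Suppose that $k\le K$ and that $\|v_j\|\le\sigma$ for all $j<k$. We sum (2.2) over the pairs $(u_{j-1},u_j)$ with $1\le j<k$. The terms $\frac L2(v_{j-1}-v_{j+1})^\top v_j$ telescope, and $MK\sigma\le L$ gives

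$$f(u_{k-1})\le f(u_0)-\tfrac L2v_{k-1}^\top v_k+\tfrac1{12}L\sigma^2.\tag{2.3}$$

In case (i), the Lipschitz continuity of the gradient implies
$$f(u_{k-1}+v_k/2)\le f(u_{k-1})+\tfrac L2(v_{k-1}-v_k)^\top v_k+\tfrac L8\|v_k\|^2.$$
Combining this with (2.3), we obtain
$$f(x^+)\le f(u_0)-\tfrac38L\|v_k\|^2+\tfrac1{12}L\sigma^2\le f(u_0)-\tfrac14L\sigma^2,$$
and we conclude by (2.1).

In case (ii), we have $\|v_j\|\le\sigma$ for $j\le K$, and $\|u_j-x^+\|\le K\sigma$ for $j<K$. Expand each $g_j$ around $x^+$ and average over $0\le j<K$. The Hessian terms cancel, and $\sum_{j<K}g_j=-Lv_K$. Therefore
$$\|\nabla f(x^+)\|\le\frac{L\sigma}K+\frac M2K^2\sigma^2\le\frac{3L\sigma}{2K}=\frac{\varepsilon_{\rm C}}4.$$
Next, summation by parts gives
$$\sum_{j=0}^{K-1}g_j^\top(x^+-u_j)=-L\sum_{j=1}^{K-1}\|v_j\|^2-Lv_K^\top(x^+-u_{K-1})\le KL\sigma^2.$$
By (2.3), $f(u_j)\le f(u_0)+\frac7{12}L\sigma^2$ for $j<K$. We now average (2.2) over the pairs $(u_j,x^+)$. The terms involving $\nabla f(x^+)$ cancel, so that
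$$f(x^+)\le f(u_0)+\tfrac7{12}L\sigma^2+\tfrac12L\sigma^2+\tfrac1{12}MK^3\sigma^3\le f(u_0)+2L\sigma^2.$$
The result follows from (2.1). □

## 3 Worst case complexity

Consider any moment of a run between two eigensteps or cycles. Let $n_d$ and $n_a$ count the descent and averaging cycles completed so far, and let $D_{\rm E}$ be the total decrease produced by the eigensteps.

**Lemma 3.1** *Let Assumptions 1.1, 1.2 and condition (1.4) hold. Then*
$$D_{\rm E}\le2\Delta\quad\text{and}\quad\max\{n_d,n_a\}\le608\,\Delta/\omega.$$

*Proof* Suppose first that $K=1$. An averaging cycle then leaves $x$ unchanged, so $D_{\rm E}+n_d\,\omega/576\le\Delta$. A cycle that directly follows Step 2 has $\|v_1\|\ge\varepsilon_{\rm C}/L>\sigma$, and is thus a descent cycle. Hence $n_a\le n_d$, and the claim holds.

Suppose now that $K\ge2$. Then $\mu<L$, and (1.5) gives $\mu\ge M\varepsilon_{\rm C}/\varepsilon_{\rm E}$. Between two consecutive averaging cycles, a second-order phase raises the gradient norm from at most $\varepsilon_{\rm C}/4$ to at least $\varepsilon_{\rm C}$. By Lemma 2.1 and the triangle inequality, this phase decreases $f$ by at least
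$$\frac{2\varepsilon_{\rm E}}{9M}\cdot\frac{3\varepsilon_{\rm C}}4=\frac{\varepsilon_{\rm C}\varepsilon_{\rm E}}{6M}\ge\frac\omega6.$$
Thus $(n_a-1)\omega\le6D_{\rm E}$. Lemma 2.2 now yields
$$D_{\rm E}+\frac{n_d\,\omega}{576}\le\Delta+\frac{n_a\omega}{18}\le\Delta+\frac{D_{\rm E}}3+\frac\omega{18}.$$
Since $\omega\le\Delta$, we obtain $D_{\rm E}\le2\Delta$ and $n_d\le608\Delta/\omega$, and then $n_a\le13\Delta/\omega$. □

It remains to count the calls.

**Theorem 3.1** *Under the assumptions of Lemma 3.1, Algorithm 2.1 returns a point satisfying (1.2) after $\mathcal O(N_{\rm C}^*)$ gradient calls and $\mathcal O(N_{\rm E}^*)$ curvature and line calls.*

*Proof* By Lemmas 2.1 and 3.1, there are at most $6N_{\rm E}^*$ eigensteps and finitely many cycles. The algorithm therefore stops, and Steps 1 and 2 ensure (1.2). The number of gradient calls is at most
$$K(n_d+n_a)+n_a+1=\mathcal O(K\Delta/\omega)=\mathcal O(N_{\rm C}^*).$$

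Each eigenstep uses one curvature call and one line call, and each second-order phase ends with one further curvature call. Every such phase other than the first and the last changes the gradient norm, so it contains an eigenstep. There are thus at most $12N_{\rm E}^*+2$ curvature calls, and $N_{\rm E}^*\ge1$ by (1.4). □

## 4 Lower bounds

The proof of Lemma 3.1 suggests the shape of a hard objective. Leaving a shallow saddle point should decrease $f$ by only about $\varepsilon_{\rm C}\varepsilon_{\rm E}/M$, while creating a gradient of size $\varepsilon_{\rm C}$ in an ill-conditioned convex quadratic. The next saddle point should appear only after that quadratic has been minimized.

Eigenvectors are the obstacle to this plan. A gradient call advances by one coordinate along a tridiagonal quadratic, but an eigenvector coupled to that quadratic will in general reveal all of its coordinates at once. We prevent this by making the objective rotationally invariant in certain planes, and by shielding each quadratic with a convex relay. The leftmost eigenvectors then lie in the part already explored.

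The use of successively revealed coordinates follows [5,6,13]. The idea of reading a block built on a path Laplacian through a vector spread over its last coordinates is due to Zhou [16]. Throughout this section, $x_0=0$.

### 4.1 A hard objective

We first fix four $C^\infty$ functions on $\mathbb R$, independently of all problem parameters.

The function $a$ is odd, equals $t$ on $[-1,1]$, and is constant on $[2,\infty)$. Its derivative is nonincreasing on $[0,\infty)$, and $|a''|\le2$. Thus $0\le a'\le1$ and $|a(t)|\le\min\{|t|,2\}$. We set $\psi(t)=3|t-a(t)|$, so that $\psi''=3|a''|$.

The function $\chi$ is nondecreasing, equals $0$ on $(-\infty,2]$, and equals $1$ on $[3,\infty)$.

The function $h$ satisfies $h(0)=0$ and

$$\begin{aligned}&h'=3a\ \text{ on }(-\infty,0],&&h'\le\tfrac1{20}\ \text{ on }[0,1],\\&h'\le-1-20\chi'\ \text{ on }[1,3],&&h'=0\ \text{ on }[4,\infty),\end{aligned}\tag{4.1}$$

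as well as

$$\kappa:=h''-20|\chi''|-100(\chi')^2\ge0\quad\text{on }[2,\infty).\tag{4.2}$$

To construct it, let $h'=3a$ up to $t=1/120$, let $h'(t)=-B(4-t)(1-\chi(t-1))$ from $t=1/60$ on, and use a smooth convex combination of these expressions in between. All requirements hold for $B$ large enough. Note that $h$ is bounded below and that $\kappa(0)=3$.

Next, let $m,T\ge1$ be integers and let $R\ge18$. Set $A=I+9m^2\mathcal L$, where $\mathcal L$ is the Laplacian of the path on $3m$ vertices. Let $p,q\in\mathbb R^{3m}$ be the normalized indicator vectors of the first $m$ and the last $m$ coordinates.

The eigenvalues of $\mathcal L$ are $4\sin^2(\pi j/(6m))$ for $0\le j<3m$. Hence $A$ fixes the constant vectors and is bounded below by $5I$ on their orthogonal complement. Both $p$ and $q$ have component $1/\sqrt3$ along the normalized constant vector. It follows that

$$I\preceq A\preceq37m^2I,\qquad q^\top A^{-1}p\ge\tfrac13-\tfrac15\cdot\tfrac23=\tfrac15.\tag{4.3}$$

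*Stage* $s\in\{1,\dots,T\}$ consists of the variables $z_s\in\mathbb R^{3m}$ and $\alpha_s,\beta_s\in\mathbb R$. With the convention $\beta_0=1$, we define $F=\sum_{s=1}^T(P_s+Q_s)$, where

$$\begin{aligned}P_s&=\frac R2z_s^\top Az_s-a(\beta_{s-1})\,a(p^\top z_s)-a(\alpha_s)\,a(q^\top z_s),\\Q_s&=\psi(\beta_s)+\frac1R\left[h(\alpha_s)+2a(\beta_s)^2-10\chi(\alpha_s)\,a(\beta_s)\right].\end{aligned}$$

The objective $\bar f$ is obtained from $F$ by substituting $\alpha_s=\theta(y_s)$ and $\beta_s=\theta(w_s)$, with $y_s,w_s\in\mathbb R^2$. We use two versions:

$$\theta(y)=\sqrt{1+\|y\|^2}-1\quad(\textit{radial}),\qquad\theta(y)=\text{first coordinate of }y\quad(\textit{linear}).$$

If $J$ denotes the Jacobian of the substitution, then

$$\nabla^2\bar f=J^\top\nabla^2F\,J+D.\tag{4.4}$$

Here $D$ is block diagonal. It vanishes on the variables $z_s$, and equals $\partial_\xi F\,\nabla^2\theta$ on the plane attached to a variable $\xi\in\{\alpha_s,\beta_s\}$. In the linear version, $D=0$.

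In the radial version, $0\preceq\nabla^2\theta(y)\preceq I/(1+\theta(y))$. A vector $d$ of the plane that is orthogonal to $y$ satisfies $Jd=0$ and $\nabla^2\theta(y)d=d/(1+\theta(y))$. Consequently, for every such variable $\xi$,

$$\frac{\partial_\xi F}{1+\xi}\ \text{ is an eigenvalue of }\nabla^2\bar f.\tag{4.5}$$

Finally, for $\ell=(s-1)m+j$ with $1\le s\le T$ and $1\le j\le m$, let $S_\ell$ be the subspace spanned by all coordinates of $(z_t,y_t,w_t)$ with $t<s$, together with the first $m+j$ coordinates of $z_s$. Thus $S_1\subset\dots\subset S_{Tm}$.

### 4.2 Basic results on the hard objective

We begin with regularity.

**Lemma 4.1** *There is an absolute constant $C_1$ such that, in both versions, $\|\nabla^2\bar f\|\le C_1Rm^2$, the Hessian of $\bar f$ is $C_1$-Lipschitz continuous, and $\bar f(0)-\inf\bar f\le C_1T/R$.*

*Proof* The quantities $p^\top z_s$, $q^\top z_s$ and the entries of $y_s,w_s$ are coordinates along orthonormal vectors. Apart from the quadratic forms in $z_s$, each term of $\bar f$ depends on at most four of these coordinates, and each coordinate occurs in a bounded number of terms.

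The functions $a$ and $\chi$ are bounded, and so are the derivatives of orders one to three of $a,\chi,\psi,h,\theta$. Each of those terms therefore has second and third derivatives bounded by an absolute constant. By the Cauchy–Schwarz inequality, the same holds in operator norm for their sum. Together with (4.3), this proves the first two claims.

For the last claim, observe that $\bar f(0)=0$, that $P_s\ge\frac R2\|z_s\|^2-4\|z_s\|\ge-8/R$, and that $Q_s\ge(\inf h-20)/R$. □

The second lemma shows that approximate stationarity is impossible before the last stage has been completed.

**Lemma 4.2** *Let $x\in S_{Tm}$. In the linear version, $\|\nabla\bar f(x)\|\ge1/(20R)$. In the radial version,*
$$\|\nabla\bar f(x)\|\ge\frac1{10}\quad\text{or}\quad\lambda_{\min}(\nabla^2\bar f(x))\le-\frac1{80R}.$$

*Proof* We may assume that $\|\nabla\bar f(x)\|<1/10$. In view of (4.5), it suffices to find a variable $\xi\in\{\alpha_s,\beta_s\}$ such that

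$$\xi<3\quad\text{and}\quad\partial_\xi F\le-\frac1{20R}.\tag{4.6}$$

For every $s$, the vector $e_s=\nabla_{z_s}F$ has norm less than $1/10$, and

$$Rz_s=A^{-1}\left(e_s+a(\beta_{s-1})a'(p^\top z_s)\,p+a(\alpha_s)a'(q^\top z_s)\,q\right).\tag{4.7}$$

Hence $\|z_s\|\le5/R<1$, so $a$ is the identity near $p^\top z_s$ and near $q^\top z_s$.

Since $\beta_0=1$ and $\beta_T=0$, there is a first index $s\ge1$ with $\beta_s<1$. Then $a(\beta_{s-1})\ge1$, and (4.3) and (4.7) give
$$Rq^\top z_s\ge\tfrac1{10}+\min\{a(\alpha_s),0\}.$$
Therefore
$$R\,\partial_{\alpha_s}F\le h'(\alpha_s)+20\chi'(\alpha_s)-a'(\alpha_s)\left(\tfrac1{10}+\min\{a(\alpha_s),0\}\right).$$
We bound the right-hand side using (4.1).

- If $\alpha_s\le0$, it is at most $-2|a(\alpha_s)|-a'(\alpha_s)/10\le-1/10$.
- If $0\le\alpha_s\le1$, it is at most $1/20-1/10=-1/20$.
- If $1\le\alpha_s<3$, it is at most $-1$.

In these three cases, (4.6) holds with $\xi=\alpha_s$.

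Suppose finally that $\alpha_s\ge3$. Then $\chi(\alpha_s)=1$. Since $\beta_s<1$, we have $a(\beta_s)<1$ and $\psi'(\beta_s)=-3(1-a'(\beta_s))$. With the convention $z_{T+1}=0$, we obtain
$$\begin{aligned}\partial_{\beta_s}F&=\psi'(\beta_s)+a'(\beta_s)\left(\frac{4a(\beta_s)-10}R-p^\top z_{s+1}\right)\\&\le-3(1-a'(\beta_s))-\frac{a'(\beta_s)}R\ \le\ -\frac1R.\end{aligned}$$
Thus (4.6) holds with $\xi=\beta_s$. □

We now reach the key property: a gradient call advances by at most one subspace, and a curvature call does not advance at all.

**Lemma 4.3** *In both versions, the following hold for every $x\in S_\ell$.*

(i) *If $\ell<Tm$, then $\nabla\bar f(x)\in S_{\ell+1}$.*

(ii) *If $\lambda=\lambda_{\min}(\nabla^2\bar f(x))$ is negative, then its whole eigenspace is contained in $S_\ell$.*

*Proof* Write $\ell=(s-1)m+j$ as above. At $x$, we have $q^\top z_s=0$, $z_t=0$ for $t>s$, and $\alpha_t=\beta_t=0$ for $t\ge s$. Direct differentiation gives

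$$\partial_{\alpha_t}F=\partial_{\beta_t}F=0\quad(t\ge s),\qquad\nabla_{z_t}F=0\quad(t>s).\tag{4.8}$$

Moreover, $\nabla_{z_s}F$ is a combination of $Az_s$ and $p$. Since $A$ is tridiagonal, (i) follows.

To prove (ii), we first split the Hessian into two blocks. In the ordering $z_1,\alpha_1,\beta_1,z_2,\dots$, only consecutive variables interact in $F$. If $s\ge2$, we cut this list into a *head* and a *tail* as follows.

- If $\alpha_{s-1}\le2$, then $\chi'(\alpha_{s-1})=0$, and the tail starts at $\beta_{s-1}$.
- If $\alpha_{s-1}>2$, then $a$ is constant near $\alpha_{s-1}$, and the tail starts at $\alpha_{s-1}$.

If $s=1$, all variables belong to the tail. In every case, the mixed derivatives across the cut vanish. Both $\nabla^2F$ and $\nabla^2\bar f$ are therefore block diagonal with respect to the cut.

We claim that the tail block of $\nabla^2F$ is positive semidefinite. Take a direction $(\dot z,\dot\alpha,\dot\beta)$ supported in the tail, set $\dot\beta_0=0$ and $\dot b_t=a'(\beta_t)\dot\beta_t$, and denote second derivatives along this direction by double dots. For $t\ge s$, we use $\alpha_t=0$ and $|a|,|a''|\le2$ to get

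$$\begin{aligned}\ddot P_t&\ge(R-4)\|\dot z_t\|^2-2\left(|\dot b_{t-1}|+|\dot\alpha_t|\right)\|\dot z_t\|-2|a''(\beta_{t-1})|\dot\beta_{t-1}^2\\&\ge-\frac3R\left(\dot b_{t-1}^2+\dot\alpha_t^2\right)-2|a''(\beta_{t-1})|\dot\beta_{t-1}^2,\end{aligned}\tag{4.9}$$

where the second line follows from $2uv\le\frac3Ru^2+\frac R3v^2$ and $R\ge12$. For $t<s$, the choice of the cut gives $\ddot P_t=0$.

For every $t$, evaluating $h,\chi$ at $\alpha_t$ and $a$ at $\beta_t$, we have

$$\begin{aligned}\ddot Q_t&=3|a''|\dot\beta_t^2+\frac1R\left[(h''-10\chi''a)\dot\alpha_t^2-20\chi'\dot\alpha_t\dot b_t+4\dot b_t^2+(4a-10\chi)a''\dot\beta_t^2\right]\\&\ge2|a''|\dot\beta_t^2+\frac3R\dot b_t^2+\frac{\kappa(\alpha_t)}R\dot\alpha_t^2.\end{aligned}\tag{4.10}$$

Here we used $20|\chi'\dot\alpha_t\dot b_t|\le100(\chi')^2\dot\alpha_t^2+\dot b_t^2$ and $|4a-10\chi|\le18\le R$. For $t\ge s$, we have $\kappa(\alpha_t)=3$. For $t<s$, either $\dot\alpha_t=0$, or $\alpha_t>2$ and then $\kappa(\alpha_t)\ge0$ by (4.2). Summing (4.9) and (4.10) proves the claim.

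We can now locate the eigenspace of $\lambda$. It is the sum of a subspace of the head and a subspace of the tail. The head involves only stages $t<s$, so it lies in $S_\ell$. Let $d$ be an eigenvector for $\lambda$ supported in the tail.

We have $D\succeq\lambda I$. This is clear in the linear version. In the radial version, the block of $D$ attached to $\xi$ is bounded below by $\min\{0,\partial_\xi F/(1+\xi)\}\,I$, and this minimum is at least $\lambda$ by (4.5). By (4.4),
$$0=d^\top(\nabla^2\bar f-\lambda I)d=(Jd)^\top\nabla^2F\,(Jd)+d^\top(D-\lambda I)d.$$
Both terms on the right are nonnegative, so $Dd=\lambda d$. As $\lambda\neq0$, the vector $d$ lies in the range of $D$. By (4.8), this range is contained in the planes of the stages $t<s$, and hence in $S_\ell$. □

### 4.3 Necessary budgets

Lemma A.1 in the appendix turns a nested family of subspaces of this kind into a lower bound for all deterministic methods. We only have to scale the objective.

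**Theorem 4.1** *There are absolute constants $c_0,c>0$ such that, whenever (1.4) holds, every attainable pair satisfies*
$$N_{\rm C}\ge c\,N_{\rm C}^*\quad\text{and}\quad N_{\rm E}\ge c\,N_{\rm E}^*.$$

*Proof* For $\nu>0$, set

$$r=C_1\nu/M,\qquad g(x)=\nu r^2\bar f(x/r).\tag{4.11}$$

This scaling multiplies gradients by $\nu r$ and Hessians by $\nu$, and it makes the Hessian of $g$ Lipschitz continuous with constant $M$.

For the first bound, choose $\nu=\sqrt{360M\varepsilon_{\rm C}/C_1}$, so that $\nu r=360\varepsilon_{\rm C}$. Let
$$R=\max\left\{18,\min\left\{\frac\nu{80\varepsilon_{\rm E}},\frac L{C_1\nu}\right\}\right\},\qquad m=\left\lfloor\sqrt{\frac L{C_1R\nu}}\right\rfloor,\qquad T=\left\lfloor\frac{\Delta R\nu}{C_1(360\varepsilon_{\rm C})^2}\right\rfloor.$$
For $c_0$ small enough, (1.4) gives $18C_1\nu\le L$ and $18\Delta\nu\ge C_1(360\varepsilon_{\rm C})^2$. Hence $m,T\ge1$. By Lemma 4.1, $g$ satisfies Assumptions 1.1 and 1.2.

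If $R=18$, we use the linear version, and Lemma 4.2 gives $\|\nabla g\|\ge\varepsilon_{\rm C}$ on $S_{Tm}$. If $R>18$, then $\nu/(80R)\ge\varepsilon_{\rm E}$ and we use the radial version. Lemma 4.2 then shows again that no point of $S_{Tm}$ satisfies (1.2). By Lemmas 4.3 and A.1,
$$N_{\rm C}\ge Tm\ge\frac{\Delta\sqrt{LR\nu}}{4C_1^{3/2}(360\varepsilon_{\rm C})^2}.$$
A comparison of the definitions of $R$ and $\mu$ gives $R\nu=\Omega(\mu)$, which proves the first bound.

The second bound adapts the one in [2] to our oracles. With the radial $\theta$, with $\alpha_s=\theta(y_s)$ and with $\alpha_0=1$, we now take
$$\bar f(y_1,\dots,y_T)=F(\alpha)=-\sum_{s=1}^T\chi(\alpha_{s-1}+2)\,a(\alpha_s).$$
Then $\bar f(0)-\inf\bar f\le2T$. As in Lemma 4.1, the norm and the Lipschitz constant of the Hessian are bounded by an absolute constant, which we may take to be $C_1$. For $1\le\ell\le T$, let $S_\ell$ be spanned by the planes of $y_1,\dots,y_{\ell-1}$.

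Let $x\in S_\ell$. Since $\nabla\theta(0)=0$, the gradient at $x$ lies in $S_\ell$. For $t>\ell$, we also have $\partial_{\alpha_t}F=0$, so (4.4) shows that the Hessian annihilates the plane of $y_t$. Hence, if $\ell<T$, all eigenvectors with a negative eigenvalue lie in $S_{\ell+1}$.

On $S_T$, we have $\alpha_T=0$. The first index $s$ with $\alpha_s<1$ satisfies $\partial_{\alpha_s}F\le-1$, so the Hessian has an eigenvalue at most $-1/2$ by (4.5).

Apply (4.11) with $\nu=2\varepsilon_{\rm E}$, and take $T=\lfloor\Delta/(2\nu r^2)\rfloor=\lfloor N_{\rm E}^*/(16C_1^2)\rfloor$. For $c_0$ small enough, (1.4) gives $T\ge1$ and $C_1\nu\le L$. Thus $g$ satisfies Assumptions 1.1 and 1.2, and (1.2) fails on $S_T$. Lemma A.1, applied to curvature calls, yields $N_{\rm E}\ge T=\Omega(N_{\rm E}^*)$. □

## 5 Discussion

Theorems 3.1 and 4.1 determine which decoupled bounds are possible. In this section, $L,M,\Delta$ are fixed and hidden constants may depend on them.

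**Corollary 5.1** *For the deterministic methods and dimension-independent budgets of Definition 2.1, and for tolerances satisfying (1.4), the optimal total number of calls is*

$$\Theta\left(\max\left\{\varepsilon_{\rm C}^{-7/4},\ \varepsilon_{\rm C}^{-3/2}\varepsilon_{\rm E}^{-1/2},\ \varepsilon_{\rm E}^{-3}\right\}\right).\tag{5.1}$$

*Given $e_{\rm C},e_{\rm E}>0$, this number is $\mathcal O(\max\{\varepsilon_{\rm C}^{-e_{\rm C}},\varepsilon_{\rm E}^{-e_{\rm E}}\})$ if and only if*

$$e_{\rm C}\ge\frac74,\qquad e_{\rm E}\ge3,\qquad\frac3{e_{\rm C}}+\frac1{e_{\rm E}}\le2.\tag{5.2}$$

*Proof* The optimal number is $\Theta(N_{\rm C}^*+N_{\rm E}^*)$. This is (5.1) when $\varepsilon_{\rm E}\ge M\varepsilon_{\rm C}/L$. In the remaining case, both expressions are $\Theta(\varepsilon_{\rm E}^{-3})$.

Let $t=\max\{\varepsilon_{\rm C}^{-e_{\rm C}},\varepsilon_{\rm E}^{-e_{\rm E}}\}$. The three terms of (5.1) are at most $t^{7/(4e_{\rm C})}$, $t^{3/(2e_{\rm C})+1/(2e_{\rm E})}$ and $t^{3/e_{\rm E}}$, with equality when the two terms defining $t$ coincide. Letting $t\to\infty$ gives (5.2). □

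With the second-order exponent 3 of (1.3), the first-order exponent can thus be lowered from 2 to $9/5$, and no further. Keeping the first-order exponent $7/4$ forces a second-order exponent of at least $7/2$. For instance, when $\varepsilon_{\rm E}=\varepsilon_{\rm C}^{7/12}$, each condition in (1.2) can be met separately with $\mathcal O(\varepsilon_{\rm C}^{-7/4})$ calls, while meeting both requires $\Theta(\varepsilon_{\rm C}^{-43/24})$ calls.

The mixed term $\varepsilon_{\rm C}^{-2}\varepsilon_{\rm E}^{-1}$ that motivated [9] is of a different nature. It is suggested in [9, Sect. 5] that decoupled steps are probably needed to obtain (1.3). In fact, the analysis of [7] gives (1.3) once the cubic bound on the model error is used for both criteria.

**Proposition 5.1** *Let Assumptions 1.1 and 1.2 hold, with $\varepsilon_{\rm C},\varepsilon_{\rm E}\in(0,1)$. Consider a trust-region method with second-order Taylor models and a single radius $\delta_k$, whose predicted decrease is at least*
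$$\tau\max\left\{\|g_k\|\min\{\|g_k\|/L,\delta_k\},\ [-\lambda_{\min}(\nabla^2f(x_k))]_+\delta_k^2\right\},\qquad g_k=\nabla f(x_k),$$
*for some $\tau>0$. Suppose that the step is accepted, with $\delta_{k+1}\in[\delta_k,\gamma_2\delta_k]$, when the ratio of actual to predicted decrease is at least $\eta\in(0,1)$. Suppose that it is otherwise rejected, with $\delta_{k+1}=\gamma_1\delta_k$ and $\gamma_1\in(0,1)$. Then the number of iterations needed to reach (1.2) obeys (1.3), with a constant that also depends on $\tau,\eta,\gamma_1,\gamma_2,\delta_0$.*

*Proof* Let $\epsilon=\min\{\varepsilon_{\rm C}^{2/3},\varepsilon_{\rm E}\}$. As long as (1.2) fails, the predicted decrease is at least a constant times
$$\min\{\epsilon^3,\epsilon^{3/2}\delta_k,\epsilon\delta_k^2\}=\epsilon\min\{\epsilon,\delta_k\}^2.$$
The model error is at most $M\delta_k^3/6$, so the step is accepted whenever $\delta_k$ is below a fixed multiple of $\epsilon$. Hence $\delta_k=\Omega(\epsilon)$, and every accepted step decreases $f$ by $\Omega(\epsilon^3)$. The number $S$ of accepted steps is therefore $\mathcal O(\epsilon^{-3})$. The number $U$ of rejected steps satisfies $\delta_0\gamma_1^U\gamma_2^S=\Omega(\epsilon)$, so $U=\mathcal O(1+S+\log(1/\epsilon))$. □

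At the exponent 2, then, the deterioration is a feature of the analysis. At the exponent $7/4$, it is imposed by the available information.

We close with the scope of our results. Differentiating Lemma 4.3(i) shows that $\nabla^2\bar f(x)d\in S_{\ell+1}$ for $x,d\in S_\ell$. The lower bound on $N_{\rm C}$ is therefore unchanged if Hessian-vector products are allowed and counted together with gradient calls. It does not apply to methods that read the whole Hessian, such as cubic regularization, whose bound $\mathcal O(\max\{\varepsilon_{\rm C}^{-3/2},\varepsilon_{\rm E}^{-3}\})$ is decoupled [7]. We have not treated randomized methods or bounds that depend on the dimension. Finally, Algorithm 2.1 uses $L$, $M$ and exact eigenvectors. It would be interesting to know how accurately the eigenvectors must be computed for (5.1) to remain attainable.

## A Reduction to nested subspaces

For completeness, we adapt the rotation argument of [5,13] to the oracles of Sect. 2.1.

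**Lemma A.1** *Let $g:\mathbb R^{\bar n}\to\mathbb R$ satisfy Assumptions 1.1 and 1.2 with $x_0=0$. Let $S_1\subset\dots\subset S_N$ be subspaces such that no point of $S_N$ satisfies (1.2) for $g$. Designate either the gradient calls or the curvature calls as advancing. Suppose that, at every $x\in S_\ell$:*

1. *the vector or subspace returned by an advancing call lies in $S_{\ell+1}$, provided that $\ell<N$;*
2. *the vector or subspace returned by the other of these two kinds of call lies in $S_\ell$.*

*Then every attainable pair allows at least $N$ advancing calls.*

*Proof* Suppose that an attainable pair allows fewer than $N$ advancing calls. Let $N_{\rm tot}=N_{\rm C}+N_{\rm E}+N_0$, and consider the corresponding method in dimension $n=\bar n+2N_{\rm tot}+1$.

For any linear isometry $U:\mathbb R^{\bar n}\to\mathbb R^n$, the function $f_U(x)=g(U^\top x)$ satisfies Assumptions 1.1 and 1.2. Its gradient at $x$, and its eigenspaces for negative eigenvalues, are the images under $U$ of those of $g$ at $U^\top x$. In particular, $x$ satisfies (1.2) for $f_U$ if and only if $U^\top x$ does for $g$.

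We construct $U$ while the method runs. Initially $\ell=1$, and $U$ is defined isometrically on $S_1$. Let $U_\ell$ denote the map equal to $U$ on $S_\ell$ and to zero on $S_\ell^\perp$. When the method submits $x$, or $(x,d)$, we make the same call to $g$ at $U_\ell^\top x$, or at $(U_\ell^\top x,U_\ell^\top d)$. These arguments lie in $S_\ell$.

If the call is advancing, we extend $U$ isometrically to $S_{\ell+1}$ and increase $\ell$ by one. The extension maps $S_{\ell+1}\cap S_\ell^\perp$ to a subspace orthogonal to all vectors submitted so far, including the current one. By the two hypotheses, any vector or subspace in the answer now lies where $U$ is defined. We return its image under $U$, and we return all scalar information unchanged.

We stop when the method produces its output or is about to exceed one of its budgets. At that time, $\ell\le N$. We complete $U$ so that $U(S_\ell^\perp)$ is orthogonal to all submitted vectors and to the output, if there is one. There are at most $2N_{\rm tot}+1$ such vectors, so all these extensions are possible.

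For the final $U$, every vector $x$ submitted at level $\ell$ satisfies $U^\top x=U_\ell^\top x$. All answers were therefore the correct ones for $f_U$. Since the method is deterministic, we have reproduced its run on $f_U$. It cannot have been about to exceed a budget, so it has produced an output $\hat x$. But $U^\top\hat x\in S_N$, so $\hat x$ violates (1.2), which is a contradiction. □
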